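\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\eps}{\varepsilon}
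\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\overline{F}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Counterexamples to the Hamilton--Jacobi conjecture]{Counterexamples to the Hamilton--Jacobi conjecture \\ for non-convex spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mourrat conjectured that the limit free energy of a multi-species spin glass is the viscosity solution of a Hamilton--Jacobi equation. We disprove this for the bipartite model with suitable two-valued spins. More generally, the conjecture holds for all compactly supported spin laws if and only if the covariance function is convex on the positive orthant. We also show that, for bounded scalar spins, the viscosity solution is always the limit free energy of a hierarchical version of the model, the number of levels being sent to infinity after the number of spins.
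\end{abstract}

\maketitle

\section{Introduction}

This paper answers, in the negative, the question of whether the limit free energy of a multi-species spin glass is always the viscosity solution of the associated Hamilton--Jacobi equation. We first describe the models. Let $\sS$ be a finite set of species. The sites $1,\dots,N$ are divided into sets $(I_{N,s})_{s\in\sS}$ with $|I_{N,s}|/N\to\lambda_s>0$. Each species comes with a compactly supported probability measure $\mu_s$ on $\R$, and $P_N$ is the product measure under which the spins indexed by $I_{N,s}$ have law $\mu_s$. The overlap of $\sigma,\sigma'\in\R^N$ is the vector
\[
R_N(\sigma,\sigma')=\Big(\frac1N\sum_{i\in I_{N,s}}\sigma_i\sigma_i'\Big)_{s\in\sS}.
\]
By a \textbf{covariance function} we mean an everywhere convergent power series $\xi:\R^\sS\to\R$ with nonnegative coefficients and $\xi(0)=0$. Let $H_N$ be a centered Gaussian field with $\E[H_N(\sigma)H_N(\sigma')]=N\xi(R_N(\sigma,\sigma'))$. For $t\ge0$, the free energy is
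\begin{equation}\label{e.FN}
\bF_N(t,0)=-\frac1N\E\log\int\exp\Big(\sqrt{2t}H_N(\sigma)-Nt\xi(R_N(\sigma,\sigma))\Big)\dd P_N(\sigma).
\end{equation}
Let $\cQ$ be the set of right-continuous nondecreasing paths $[0,1)\to\R_+$, and let $\cQ_p=\cQ\cap L^p$. Adding an ultrametric random field extends \eqref{e.FN} to a function $\bF_N(t,q)$ of $q\in\cQ_2^\sS$, and $\bF_N(0,\cdot)$ converges to an explicit function $\psi$. Throughout, $f$ denotes the Lipschitz viscosity solution of
\begin{equation}\label{e.hj}
\partial_tf-\int_0^1\xi(\partial_qf)=0\quad\text{on }\R_+\times\cQ_2^\sS,\qquad f(0,\cdot)=\psi.
\end{equation}
The definitions are recalled in Section~\ref{s.setting}. Mourrat proved that $f\le\liminf_N\bF_N$, first for the bipartite model \cite{M21} and then for vector spins \cite{M23}, and conjectured that
\begin{equation}\label{e.conj}
\lim_{N\to\infty}\bF_N(t,q)=f(t,q);
\end{equation}
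see also \cite{DM}. For convex $\xi$, this is a form of the Parisi formula. Chen, Issa and Mourrat \cite{CIM} proved \eqref{e.conj} for every $\xi$ when the spins are uniform on $\{-1,1\}$. Our first result shows that their theorem does not extend to general spins, even symmetric ones.

\begin{theorem}\label{t.bip}
Let $\sS=\{1,2\}$ and $\xi(x)=x_1x_2$. In each of the two settings below, the parameters of the model and $t>0$ can be chosen so that
\begin{equation}\label{e.fail}
\liminf_{N\to\infty}\bF_N(t,0)>f(t,0).
\end{equation}
\begin{enumerate}
\item $\lambda_1=\lambda_2=\frac12$, and each of $\mu_1,\mu_2$ is supported on two points of $[0,1]$.
\item $\mu_1,\mu_2$ are symmetric measures on $\{-1,0,1\}$, and $\lambda_1,\lambda_2$ may differ.
\end{enumerate}
\end{theorem}

The same failure occurs for every non-convex covariance function.

\begin{theorem}\label{t.iff}
Fix $\sS$, the proportions $\lambda$, and a covariance function $\xi$. The following are equivalent.
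\begin{enumerate}
\item The function $\xi$ is convex on $\R_+^\sS$.
\item The identity \eqref{e.conj} holds for all compactly supported $(\mu_s)$, all $t\ge0$ and all $q\in\cQ_2^\sS$.
\item The identity \eqref{e.conj} holds at $q=0$ for all finitely supported $(\mu_s)$ and all $t\ge0$.
\end{enumerate}
\end{theorem}

This raises the question of what $f$ does compute. Cut the system into two halves with the same proportions of species, cut each half again, and so on. Give each block of the first $K$ generations its own independent mean-field Hamiltonian, multiplied by $K^{-1/2}$. Formally, this is the model with species $(s,\beta)\in\sS\times\{0,1\}^K$, proportions $2^{-K}\lambda_s$, spin laws $\mu_s$, and covariance function
\begin{equation}\label{e.xiK}
\xi^{(K)}(x)=\frac1K\sum_{d=0}^{K-1}\ \sum_{B\in\{0,1\}^d}2^{-d}\,\xi\Big(2^d\sum_{\beta\succ B}x_{\cdot,\beta}\Big),
\end{equation}
where $\beta\succ B$ means that the word $\beta$ starts with $B$. Let $\bF_N^{(K)}(t,q)$ be its free energy when the species $(s,\beta)$ is given the path $q_s$. The original model is the case $K=1$. The limit $F^{(K)}=\lim_N\bF_N^{(K)}$ exists by \cite{BCHIM}.

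\begin{theorem}\label{t.hier}
For every covariance function $\xi$, all compactly supported $(\mu_s)$, $t\ge0$ and $q\in\cQ_2^\sS$, we have $f(t,q)\le F^{(K)}(t,q)\le F^{(1)}(t,q)$ for every $K$, and
\[
\lim_{K\to\infty}\lim_{N\to\infty}\bF_N^{(K)}(t,q)=f(t,q).
\]
\end{theorem}

Thus a model satisfies \eqref{e.conj} exactly when spreading its interaction over many scales leaves its limit free energy unchanged.

\begin{remark}[Scope]
The self-overlap term in \eqref{e.FN} is part of the conjecture as it was posed. In our counterexamples, each $\mu_s$ is close to a Dirac mass. We make no claim about \eqref{e.conj} for $\pm1$ spins in an external field. For a general $\xi$, the laws that violate (3) in Theorem~\ref{t.iff} need not be supported in $[-1,1]$. From the theory of \eqref{e.hj}, the counterexamples use only well-posedness and the comparison principle. Theorem~\ref{t.hier} also uses the martingale formula from the preprint \cite{BCHIM}.
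\end{remark}

The counterexamples are built in three steps.

(1) We take spins that equal a background value except on a fraction of order $\eps$ of the sites. The densities of the rare values form a vector $n$, which has an entropy cost $\eps\cE(n)$. If $n$ lies outside an explicit feasible set, then some group of rare spins freezes, at a cost of order $\eps\log(1/\eps)$. A first-moment argument therefore bounds $\bF_N$ from below in terms of the minimum of $\cE$ over the feasible set.

(2) Each $n$ also produces an explicit supersolution of \eqref{e.hj} lying above $f$. By comparison, we may run two of them for some time, average them, and restart the equation from the average. The resulting upper bound on $f$ involves two vectors $n^1,n^2$ that are only required to be feasible jointly.

(3) When $\xi$ is not convex, we tune the parameters so that joint feasibility is strictly cheaper.

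Theorem~\ref{t.hier} comes from iterating the averaging in step (2), which turns out to give $f$ exactly.

\medskip
\noindent\textbf{Related works.}
The Parisi formula is due to Guerra \cite{Gue} and Talagrand \cite{Tal}, and its version for convex multi-species models to \cite{BCMT,Pan}. It was related to \eqref{e.hj} in \cite{M22,MP}, and Chen and Xia \cite{CX} developed the notion of solution used here. For non-convex $\xi$, any limit of the free energy is a critical value of an explicit functional \cite{CM}. The proof of \eqref{e.conj} in \cite{CIM} combines a refinement of this fact with the convexity of $\psi$ for centered Ising spins, and spherical spins are treated along the same lines in \cite{CMs}. It is pointed out in \cite{M21,CIM} that $\psi$ is not convex for strongly biased spins. This rules out the Hopf formula but not \eqref{e.conj}, and it led us to the regime studied here.

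The limit free energy has since been identified for Ising spins with external fields \cite{BM} and for general bounded spins \cite{BCHIM}. These works prescribe the empirical measure of the spins, obtain a Hamilton--Jacobi equation for the constrained model, and then minimize over the constraint. A minimum of viscosity solutions is a supersolution but need not be a solution, so these formulas do not decide \eqref{e.conj}. We know of no earlier model satisfying \eqref{e.fail}.

In finite dimensions, it is known that variational (minimax) solutions of non-convex Hamilton--Jacobi equations can differ from viscosity solutions. Iterating the variational construction over short times recovers the viscosity solution \cite{Wei,Roos}, and Theorem~\ref{t.hier} is a spin-glass counterpart of that result. Hierarchical interactions go back to Dyson \cite{Dys}; see \cite{FJP} for spin glasses. The freezing in step (1) is that of the random energy model \cite{Der}. Bounds on $\psi$ of the type used in step (2) underlie the un-inverted formulas of \cite{M25,BM,BCHIM}.

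\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{s.setting} collects definitions and proves a bound on $\psi$. Section~\ref{s.pot} constructs the supersolutions. Section~\ref{s.sparse} reduces \eqref{e.fail} to a finite-dimensional condition, which is verified for quadratic functions in Section~\ref{s.gap}. Theorem~\ref{t.hier} is proved in Section~\ref{s.hier}, and Theorems~\ref{t.bip} and~\ref{t.iff} in Section~\ref{s.end}.

\section{Enriched model and viscosity solutions}\label{s.setting}

We use the conventions of \cite[Sections 3 and 7]{CIM}. Inequalities between vectors are coordinatewise, $[0,n]$ is the box $\{z:0\le z\le n\}$, and $\one=(1,\dots,1)$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2=L^2([0,1);\R^\sS)$, and identify paths that agree almost everywhere.

\subsection{The free energy and the equation}
Let $\mathfrak R$ be a Poisson--Dirichlet cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\cQ_\infty^\sS$ and $i\in I_{N,s}$, let $w_i$ be a centered Gaussian process with covariance $q_s(\alpha\wedge\alpha')$, these processes being independent. The quantity $\bF_N(t,q)$ is obtained by adding
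\[
\sum_{s\in\sS}\sum_{i\in I_{N,s}}\big(\sqrt2w_i(\alpha)\sigma_i-q_s(1^-)\sigma_i^2\big)
\]
to the exponent in \eqref{e.FN} and integrating $\alpha$ against $\mathfrak R$ inside the logarithm. Fix $\Lambda>0$ such that $\sigma^2\le\Lambda$ on the support of every $\mu_s$, and set
\[
\sZ=\prod_{s\in\sS}[0,\Lambda\lambda_s].
\]
The function $\bF_N(t,\cdot)$ is $\Lambda$-Lipschitz for the $L^1$ norm, and so extends to $\cQ_2^\sS$. We have $\psi(q)=\sum_s\lambda_s\psi_{\mu_s}(q_s)$, where $\psi_\mu$ is the free energy at $t=0$ of a single spin with law $\mu$. If $q\in\cQ$ takes finitely many values, all at most $T$, then $\psi_\mu(q)=-\Phi(0,0)$, where
\begin{equation}\label{e.pde}
\partial_u\Phi+\partial_x^2\Phi+\zeta(u)(\partial_x\Phi)^2=0,\qquad\Phi(T,x)=\log\int e^{x\sigma-T\sigma^2}\dd\mu(\sigma),
\end{equation}
and $\zeta(u)$ is the Lebesgue measure of $\{r:q(r)\le u\}$.

By modifying $\xi$ outside the ball of radius $\Lambda$, Chen and Xia \cite{CX} construct a Lipschitz function $\sH:L^2\to\R$ such that
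\begin{align}
&\sH(p)=\int_0^1\xi(p(r))\dd r&&\text{if $p\in\cQ^\sS$ takes values in $\sZ$},\label{e.H1}\\
&\sH(p)\le\sH(p')&&\text{if $\langle p'-p,\kappa\rangle\ge0$ for all $\kappa\in\cQ_2^\sS$}.\label{e.H2}
\end{align}
A continuous function $u$ on $\R_+\times\cQ_2^\sS$ is a \textbf{subsolution} if $\partial_t\phi\le\sH(\partial_q\phi)$ at every local maximum of $u-\phi$ in $(0,\infty)\times\cQ_2^\sS$, for every smooth $\phi$. Here smooth means that $\phi$ has a continuous differential and a first-order expansion with quadratic remainder. \textbf{Supersolutions} are defined with local minima and the reverse inequality, and a \textbf{viscosity solution} is both. The next result is from \cite{CX}; see \cite[Theorem 7.3 and Proposition 7.5]{CIM} for the present setting.

\begin{theorem}[\cite{CX}]\label{t.CX}
There is a unique Lipschitz viscosity solution $f$ with $f(0,\cdot)=\psi$, and it does not depend on how $\xi$ is modified. If $u$ is a Lipschitz subsolution, $v$ is a Lipschitz supersolution and $u(0,\cdot)\le v(0,\cdot)$, then $u\le v$.
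\end{theorem}

\begin{remark}[Scaling]\label{r.scale}
The results we quote are stated for $\Lambda=1$. This is no restriction, since dividing the spins by $\sqrt\Lambda$ and replacing $\xi$ by $\xi(\Lambda\,\cdot)$ and $q$ by $\Lambda q$ changes neither $\bF_N$ nor $f$. For homogeneous $\xi$, the change of $\xi$ amounts to a change of $t$.
\end{remark}

\subsection{A bound on the initial condition}
The following bound comes from a particular choice of control in the representation of \eqref{e.pde} due to Auffinger and Chen \cite{AC}.

\begin{lemma}\label{l.channel}
Let $\mu,\nu$ be probability measures with the same finite support. Let $\sigma$ have law $\nu$, let $W$ be an independent Brownian motion, and set $Y_u=2u\sigma+\sqrt2W_u$ and $m_u=\E[\sigma\mid(Y_{u'})_{u'\le u}]$. For every $q\in\cQ_2$,
\[
\psi_\mu(q)\le\KL(\nu\,|\,\mu)+\int_0^1\int_0^{q(r)}\E[m_u^2]\dd u\dd r,
\]
where $\KL$ is the relative entropy.
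\end{lemma}

\begin{proof}
By continuity, we may assume that $q$ takes finitely many values, and use \eqref{e.pde}. Set $\Psi(u,y)=\log\int e^{y\sigma-u\sigma^2}\dd\nu(\sigma)$. The conditional law of $\sigma$ at time $u$ has density $e^{Y_u\sigma-u\sigma^2-\Psi(u,Y_u)}$ with respect to $\nu$. Hence $m_u=\partial_y\Psi(u,Y_u)$, and $\mathrm dY_u=2m_u\dd u+\sqrt2\dd B_u$ for a Brownian motion $B$ in the filtration of $Y$. Let $X_u=Y_u-2\int_0^u(1-\zeta)m$. The function $\Psi$ solves the equation in \eqref{e.pde} with $\zeta=1$, so It\^o's formula gives
\[
\E\Psi(T,Y_T)=\int_0^T\E m^2,\qquad
\E\Phi(T,X_T)-\Phi(0,0)=\E\int_0^T\zeta\big(2m\,\partial_x\Phi-(\partial_x\Phi)^2\big)\le\int_0^T\zeta\,\E m^2.
\]
Jensen's inequality under the conditional law at time $T$ yields
\[
\E\Phi(T,X_T)\ge\E\Psi(T,Y_T)+\E[m_T(X_T-Y_T)]-\KL(\nu\,|\,\mu).
\]
Since $m$ is a martingale, the middle term equals $-2\int_0^T(1-\zeta)\E m^2$. Altogether, $-\Phi(0,0)\le\KL(\nu\,|\,\mu)+\int_0^T(1-\zeta)\E m^2$, which is the claim by Fubini's theorem.
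\end{proof}

\section{Potentials and supersolutions}\label{s.pot}

In this section we propagate upper bounds on $f$ of the form
\[
\vt[q]:=\int_0^1\vt(q(r))\dd r
\]
by means of a finite-dimensional semigroup. Recall that a function $G$ is supermodular if $G(y\vee y')+G(y\wedge y')\ge G(y)+G(y')$.

\begin{definition}
A \textbf{potential} is a function $\vt:\R^\sS\to\R$ of the form
\begin{equation}\label{e.pot}
\vt(x)=\max_{y\in\sY}\{x\cdot\Pi y+G(y)\},
\end{equation}
where $\sY=[0,\bar y]$ is a box in some $\R^m$, $\Pi$ is a matrix with nonnegative entries such that $\Pi\sY\subseteq\sZ$, and $G$ is continuous and supermodular. Writing $\vt^*$ for the convex conjugate of $\vt$, we set
\begin{equation}\label{e.St}
S_t\vt(x)=\max_{z\in\sZ}\{x\cdot z+t\xi(z)-\vt^*(z)\}.
\end{equation}
\end{definition}

The midpoint of two potentials is a potential, represented on the product of the two boxes. The operator $S_t$ preserves order and commutes with the addition of constants, so it does not increase uniform distances. Moreover $S_t\vt$ is nondecreasing in $t$, and $0\le S_t\vt-\vt\le t\max_\sZ\xi$. Our aim is the following.

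\begin{proposition}\label{p.super}
Let $\vt$ be a potential and $t_1,t\ge0$. If $f(t_1,q)\le\vt[q]$ for all $q\in\cQ_2^\sS$, then $f(t_1+t,q)\le(S_t\vt)[q]$ for all $q\in\cQ_2^\sS$.
\end{proposition}

\begin{lemma}\label{l.pot}
Let $\vt$ be given by \eqref{e.pot}.
\begin{enumerate}
\item The subdifferential $\partial\vt(x)$ has a largest element $\nabla^+\vt(x)$. It is nondecreasing in $x$, and equals $\Pi y$ for a maximizer $y$ in \eqref{e.pot}.
\item We have $S_t\vt(x)=\max_{y\in\sY}\{x\cdot\Pi y+t\xi(\Pi y)+G(y)\}$. In particular, $S_t\vt$ is a potential, and $S_tS_{t'}\vt=S_{t+t'}\vt$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is Topkis's argument \cite{Top}. If $y$ is a maximizer at $x$ and $y'$ is a maximizer at $x'\ge x$, then supermodularity shows that $y\vee y'$ is a maximizer at $x'$. The compact set of maximizers at $x$ thus has a largest element, which is nondecreasing in $x$. Finally, $\partial\vt(x)$ is the convex hull of the image of this set under $\Pi$.

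For the second part, convex duality gives $-\vt^*(z)=\max\{\E G(Y):\E\Pi Y=z\}$, where $Y$ ranges over random elements of $\sY$ and $\max\emptyset=-\infty$. Deterministic $Y$ give the inequality $\ge$. Conversely, let $Y$ be optimal for $z$. By Lorentz's rearrangement inequality \cite{Lor}, the expectation of a continuous supermodular function is maximal, for given marginals, when all coordinates are nondecreasing functions of one uniform variable. We may thus take $Y$ of this form. Chebyshev's association inequality, applied to each monomial of $\xi$, then gives $\xi(z)\le\E\xi(\Pi Y)$. Therefore
\[
x\cdot z+t\xi(z)-\vt^*(z)\le\E\big[x\cdot\Pi Y+t\xi(\Pi Y)+G(Y)\big],
\]
which proves the formula. The function $\xi\circ\Pi$ is supermodular, since its second derivatives are nonnegative on $\sY$.
\end{proof}

The one-sided derivative of $\vt$ in a direction $v\ge0$ is $v\cdot\nabla^+\vt$. In particular, $\nabla^+$ commutes with taking midpoints. For $q\in\cQ_2^\sS$, the composition $\nabla^+\vt\circ q$ is a path in $\cQ^\sS$ with values in $\sZ$. We denote by $\iota$ the path $r\mapsto r\one$.

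\begin{lemma}[Short times]\label{l.short}
There is a constant $C$, depending only on $\xi$ and $\sZ$, with the following property. Let $\vt$ be a potential, $c,\delta>0$ and $q\in c\iota+\cQ_2^\sS$. With $p=\nabla^+\vt\circ q$ and $p'=\nabla^+(S_\delta\vt)\circ q$, we have
\[
\delta\sH(p)\le(S_\delta\vt)[q]-\vt[q]\le\delta\sH(p')\le\delta\sH(p)+C\delta^2/c.
\]
\end{lemma}

\begin{proof}
Choosing $z=\nabla^+\vt(x)$ in \eqref{e.St} and using \eqref{e.H1} gives the first inequality. By Lemma~\ref{l.pot}, the vector $z'=\nabla^+(S_\delta\vt)(x)$ attains the maximum in \eqref{e.St} for $t=\delta$. Since $x\cdot z'-\vt^*(z')\le\vt(x)$, the second inequality follows. Optimality of $z'$ also gives $x+\delta\nabla\xi(z')\in\partial\vt^*(z')$, that is, $z'\in\partial\vt(x+\delta\nabla\xi(z'))$. Hence $z'\le\nabla^+\vt(x+C_1\delta\one)$ with $C_1=\max_\sZ|\nabla\xi|$. For $r<1-C_1\delta/c$, we have $q(r)+C_1\delta\one\le q(r+C_1\delta/c)$, and so $p'(r)\le p(r+C_1\delta/c)$. As $\xi$ is nonnegative, nondecreasing and bounded on $\sZ$, integrating in $r$ gives the last inequality.
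\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.super}]
Fix $c>0$. We check that the Lipschitz function $v(t,q)=(S_t\vt)[q+c\iota]$ is a supersolution. Suppose that $v-\phi$ has a local minimum at $(t,q)$ with $t>0$, and let $p'=\nabla^+(S_t\vt)\circ(q+c\iota)$. Differentiating in a direction $\kappa\in\cQ_2^\sS$ gives $\langle p'-\partial_q\phi,\kappa\rangle\ge0$, so that $\sH(\partial_q\phi)\le\sH(p')$ by \eqref{e.H2}. Lemma~\ref{l.short}, applied to $S_{t-\delta}\vt$, gives for small $\delta>0$
\[
\phi(t,q)-\phi(t-\delta,q)\ge v(t,q)-v(t-\delta,q)\ge\delta\sH(p')-C\delta^2/c.
\]
Hence $\partial_t\phi\ge\sH(\partial_q\phi)$ at $(t,q)$. Since $\vt$ is nondecreasing, $v(0,\cdot)\ge f(t_1,\cdot)$. Theorem~\ref{t.CX} yields $f(t_1+t,q)\le v(t,q)$, and we let $c\to0$.
\end{proof}

\section{Sparse spins}\label{s.sparse}

We now reduce \eqref{e.fail} to a property of a function of finitely many variables.

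\subsection{A finite-dimensional criterion}
Let $\cA$ be a finite set, whose elements we call \textbf{atoms}. Let $g:\R_+^\cA\to\R$ be continuous and convex in each coordinate, with $g(0)=0$; all functions denoted by $g$ below are of this kind. We call $n\in\R_+^\cA$ \textbf{feasible} if $g\le0$ on $[0,n]$. With $h(x)=x\log x-x+1$ and $w\in(0,\infty)^\cA$, we set
\[
\cE(n)=\sum_{k\in\cA}w_k\,h(n_k/w_k),\qquad\cE_*=\min\{\cE(n):n\text{ feasible}\}.
\]

\begin{definition}\label{d.gap}
The function $g$ \textbf{has a gap} at $w$ if there are $\delta\in[0,1]$ and $n^1,n^2\in(0,\infty)^\cA$ such that
\begin{equation}\label{e.gap1}
\tfrac12\big(\cE(n^1)+\cE(n^2)\big)<\cE_*
\end{equation}
and, for every nonzero $(z^1,z^2)\in[0,n^1]\times[0,n^2]$,
\begin{equation}\label{e.gap2}
\Gamma(z^1,z^2):=\frac{1-\delta}2\big(g(z^1)+g(z^2)\big)+\delta\,g\Big(\frac{z^1+z^2}2\Big)<0.
\end{equation}
We say that $g$ has a gap if it has one at some $w$.
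\end{definition}

On a box, a function that is convex in each coordinate lies below the multilinear interpolation of its values at the vertices. Feasibility and \eqref{e.gap2} therefore need only be checked at vertices.

A \textbf{sparse model} is specified by the following data. Each atom $k$ has a species $s(k)$, a weight $w_k>0$ and an amplitude $a_k\in\R\setminus\{0\}$, the amplitudes being distinct within each species. We also fix $b\in\R_+^\sS$ and $(\ell_s)\in(0,1]^\sS$. For small $\eps>0$, we take proportions $\lambda_s$, possibly depending on $\eps$, such that
\[
\eps_s:=\eps/\lambda_s=\eps^{\ell_s+o(1)}\qquad(\eps\to0).
\]
Fixed proportions correspond to $\ell_s=1$. We then set $t=\eps\log(1/\eps)$ and
\begin{equation}\label{e.mu}
\mu_s=\Big(1-\eps_s\sum_{k:s(k)=s}w_k\Big)\delta_{\sqrt{b_s/\lambda_s}}+\eps_s\sum_{k:s(k)=s}w_k\,\delta_{a_k/\sqrt\eps}.
\end{equation}
We call $\sqrt{b_s/\lambda_s}$ the background value. Writing $(Vn)_s=\sum_{k:s(k)=s}a_k^2n_k$ and $\ell\cdot n=\sum_k\ell_{s(k)}n_k$, we associate with the model the function
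\begin{equation}\label{e.g}
g(n)=\xi(b+Vn)-\xi(b)-\ell\cdot n.
\end{equation}

\begin{proposition}\label{p.crit}
If the function \eqref{e.g} has a gap at $w$, then the sparse model satisfies \eqref{e.fail} for all sufficiently small $\eps$.
\end{proposition}

This follows at once from \eqref{e.gap1} and Lemmas~\ref{l.lower} and~\ref{l.upper} below. In the rest of this section, asymptotic notation refers to $\eps\to0$.

\subsection{Lower bound on the free energy}

\begin{lemma}\label{l.lower}
We have $\liminf_{N}\bF_N(t,0)\ge t\xi(b)+\eps\cE_*-o(\eps)$.
\end{lemma}

\begin{proof}
\emph{Step 1: fixing the densities.} Let $\Sigma_n$ be the set of configurations in which, for every $k$, exactly $N\eps n_k$ spins of species $s(k)$ equal $a_k/\sqrt\eps$. Let $Z_n$ be the contribution of $\Sigma_n$ to the integral in \eqref{e.FN}. At most $(N+1)^{|\cA|}$ of these sets are nonempty. For fixed $\eps$, Gaussian concentration shows that each $\log Z_n$ has sub-Gaussian fluctuations of order $\sqrt N$. It thus suffices to bound $-\frac1N\E\log Z_n$ from below, uniformly in $n$. From now on we omit terms that, for fixed $\eps$, vanish uniformly in $n$ as $N\to\infty$.

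The probability that $m$ independent samples from $\mu_s$ have empirical measure $\nu$ is at most $e^{-m\KL(\nu|\mu_s)}$, and $\KL(\nu\,|\,\mu_s)=\int h(\mathrm d\nu/\mathrm d\mu_s)\dd\mu_s$. Dropping the nonnegative contribution of the background value, we obtain $-\frac1N\log P_N(\Sigma_n)\ge\eps\cE(n)$.

\smallskip
\emph{Step 2: a first-moment bound.} Let $X=\sqrt{2t}H_N$. Let $W$ be a centered field on $\Sigma_n$, jointly Gaussian with $X$, such that $\Var W(\sigma)$ and $\Cov(X(\sigma),W(\sigma))$ do not depend on $\sigma$. We have
\[
\log Z_n\le\max_{\Sigma_n}W+\log\int_{\Sigma_n}e^{X-W-\frac12\Var X}\dd P_N,
\]
so Jensen's inequality gives
\begin{equation}\label{e.first}
-\frac1N\E\log Z_n\ge\eps\cE(n)+\frac1N\Big(\Cov(X,W)-\frac12\Var W-\E\max_{\Sigma_n}W\Big).
\end{equation}
For $I\subseteq\cA$, let $n_I=(n_k\one_{k\in I})_k$. Let $\sigma^I$ be obtained from $\sigma$ by resetting to the background value every spin that corresponds to an atom outside $I$. Thus $\sigma^\cA=\sigma$, while $\sigma^\emptyset$ does not depend on $\sigma$. For $\sigma\in\Sigma_n$ and $J\subseteq I$, the overlap $R_N(\sigma^I,\sigma^J)$ does not depend on $\sigma$, and by \eqref{e.mu},
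\begin{equation}\label{e.overlap}
R_N(\sigma^I,\sigma^J)=b+Vn_J+O\big(|n|\max_s\sqrt{\eps_s}\big).
\end{equation}

\smallskip
\emph{Step 3: choice of $W$.} Fix $\eta>0$, and let $\mathcal N=\{n:\cE(n)\le\cE_*-\eta\}$, a compact set. We show in three cases that the right side of \eqref{e.first} is at least $t\xi(b)+\eps(\cE_*-2\eta)$ for small $\eps$.

If $|n|>\log^2(1/\eps)$, take $W=0$. Since $\cE$ is superlinear, $\eps\cE(n)\ge t\log(1/\eps)$, which suffices.

If $|n|\le\log^2(1/\eps)$ and $n\notin\mathcal N$, take $W=X(\sigma^\emptyset)$. Then $\E\max W=0$, and by \eqref{e.overlap} with $J=\emptyset$, the right side of \eqref{e.first} equals $\eps\cE(n)+t\xi(b)+o(\eps)$.

Finally, let $n\in\mathcal N$, and put $D_I=\xi(b+Vn_I)-\xi(b)$. No point of $\mathcal N$ is feasible. By compactness, there is $c>0$ such that each $n\in\mathcal N$ admits a set $I$ with $\sqrt{D_I}-\sqrt{\ell\cdot n_I}\ge c$. For this $I$, take
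\[
W(\sigma)=X(\sigma^\emptyset)+\theta\big(X(\sigma^I)-X(\sigma^\emptyset)\big),\qquad\theta=1-\sqrt{\ell\cdot n_I/D_I}.
\]
By \eqref{e.overlap}, the variance of $X(\sigma^I)-X(\sigma^\emptyset)$ is $2Nt(D_I+o(1))$, and
\[
\Cov(X,W)=2Nt\big(\xi(b)+\theta D_I+o(1)\big),\qquad\Var W=2Nt\big(\xi(b)+\theta^2D_I+o(1)\big).
\]
The bound $\binom mj\le(em/j)^j$ shows that $\sigma^I$ takes at most $\exp(Nt(\ell\cdot n_I+o(1)))$ values on $\Sigma_n$. Hence $\E\max W\le2Nt(\theta\sqrt{D_I\,\ell\cdot n_I}+o(1))$. The right side of \eqref{e.first} is therefore at least
\[
t\Big(\xi(b)+\big(\sqrt{D_I}-\sqrt{\ell\cdot n_I}\big)^2-o(1)\Big)\ge t\xi(b)+tc^2/2.
\]
This suffices because $t/\eps\to\infty$.
\end{proof}

\subsection{Upper bound on the viscosity solution}

\begin{lemma}\label{l.upper}
If $\delta\in[0,1]$ and $n^1,n^2\in(0,\infty)^\cA$ satisfy \eqref{e.gap2}, then
\[
f(t,0)\le t\xi(b)+\frac\eps2\big(\cE(n^1)+\cE(n^2)\big)+o(\eps).
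\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ so small that $\Gamma(z^1,z^2)+\frac\eta2\ell\cdot(z^1+z^2)\le0$ at the vertices of $[0,n^1]\times[0,n^2]$, and hence on the whole box.

\smallskip
\emph{Step 1: a detection threshold.} Let $n\in\{n^1,n^2\}$, and define $\nu_s$ by \eqref{e.mu} with $n$ in place of $w$. Fix $s$, and let $m_u$ be as in Lemma~\ref{l.channel} for $\nu_s$. We claim that for some $c>0$, all small $\eps$ and all $u\ge0$,
\begin{equation}\label{e.mu2}
\lambda_s\E m_u^2\le b_s+\eps^c+\sum_{k\in I}a_k^2n_k,\qquad I=\{k:s(k)=s,\ a_k^2u>(1-\eta)\ell_st\}.
\end{equation}
This is one half of the all-or-nothing phenomenon for sparse signals; see for instance \cite{BMR}. Let $\pi_k$ and $\pi_\circ$ be the conditional probabilities at time $u$ of the atom $k$ and of the background value. Then $\E\pi_k=\eps_sn_k$, and
\[
\sqrt{\lambda_s}\,m_u=\sqrt{b_s}\,\pi_\circ+U+U',\qquad U=\eps_s^{-1/2}\sum_{k\in I}a_k\pi_k,
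\]
where $U'$ is the same sum over the other atoms of species $s$. We have $\E|U|=O(\sqrt{\eps_s})$, and $\E U^2\le\sum_{k\in I}a_k^2n_k$ by the Cauchy--Schwarz inequality. It remains to bound $\E U'^2$ by a positive power of $\eps$.

Let $k\notin I$ have species $s$. Write $\E_k$ for the expectation given $\sigma=a_k/\sqrt\eps$, and let $d=a_k/\sqrt\eps-\sqrt{b_s/\lambda_s}$. Under this conditioning, $\pi_k/\pi_\circ=(1+o(1))\eps_sn_k\exp(\sqrt2\,dW_u+ud^2)$. Since $k\notin I$, we have $ud^2\le(1-\eta+o(1))\ell_s\log(1/\eps)$. Using $\pi_k\le(\pi_k/\pi_\circ)^\eta$, we get
\[
\eps_s^{-1}\E\pi_k^2=n_k\E_k\pi_k\le C\eps_s^\eta e^{\eta(1+\eta)ud^2}\le\eps^{\ell_s\eta^3+o(1)}.
\]
This proves \eqref{e.mu2}.

\smallskip
\emph{Step 2: two potentials above $\psi$.} Let $b'=b+\eps^c\one$ and $c_n=\sum_s\lambda_s\KL(\nu_s\,|\,\mu_s)$, so that $c_n=\eps\cE(n)+o(\eps)$. Define
\[
\vt_n(x)=c_n+\max_{y\in[0,b'],\ z\in[0,n]}\big\{x\cdot(y+Vz)-(1-\eta)t\,\ell\cdot z\big\}.
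\]
The constant $\Lambda$ is of order at least $1/\eps$, so $\Lambda\lambda_s\to\infty$, and $\vt_n$ is a potential for small $\eps$. For $x\ge0$,
\[
\vt_n(x)=c_n+b'\cdot x+\sum_kn_k\big(a_k^2x_{s(k)}-(1-\eta)\ell_{s(k)}t\big)_+.
\]
Lemma~\ref{l.channel} and \eqref{e.mu2} thus give $\psi(q)\le\vt_n[q]$ for every $q\in\cQ_2^\sS$.

\smallskip
\emph{Step 3: averaging at an intermediate time.} By Proposition~\ref{p.super}, we have $f((1-\delta)t,q)\le\vt[q]$ for every $q$, where
\[
\vt=\tfrac12\big(S_{(1-\delta)t}\vt_{n^1}+S_{(1-\delta)t}\vt_{n^2}\big).
\]
A second application gives $f(t,0)\le S_{\delta t}\vt(0)$. We compute this with Lemma~\ref{l.pot}, noting that $y=b'$ is optimal in both copies. With $\bar z=\frac12(z^1+z^2)$,
\[
S_{\delta t}\vt(0)=\frac{c_{n^1}+c_{n^2}}2+t\max_{z^i\in[0,n^i]}\Big\{\frac{1-\delta}2\sum_{i=1}^2\xi(b'+Vz^i)+\delta\xi(b'+V\bar z)-(1-\eta)\ell\cdot\bar z\Big\}.
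\]
The expression in braces equals $\xi(b)+\Gamma(z^1,z^2)+\eta\,\ell\cdot\bar z+O(\eps^c)$, which is at most $\xi(b)+O(\eps^c)$. Since $t\eps^c=o(\eps)$, the proof is complete.
\end{proof}

\section{Quadratic functions with a gap}\label{s.gap}

The purpose of this section is to find a gap for every non-convex quadratic interaction.

\begin{proposition}\label{p.quad}
Let $A$ be a symmetric matrix indexed by $\sS$, with nonnegative entries, that is not positive semidefinite. There are a set of atoms $\cA$, with at most two atoms per species, and $\gamma\in\R^\cA$ such that
\begin{equation}\label{e.quad}
g(n)=Q(n)-\gamma\cdot n,\qquad Q(n)=\frac12\sum_{k,l\in\cA}A_{s(k)s(l)}n_kn_l,
\end{equation}
has a gap.
\end{proposition}

We may discard the zero rows of $A$. If a diagonal entry then vanishes, we keep its species together with one other species to which it is coupled, and apply Lemma~\ref{l.zero}; multiplying $g$ by a positive constant does not affect gaps. Otherwise we apply Lemma~\ref{l.pos}. In both proofs we use that, for $g$ as in \eqref{e.quad},
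\begin{equation}\label{e.Gamma}
\Gamma(z^1,z^2)=\tfrac12\big(g(z^1)+g(z^2)\big)-\tfrac\delta4Q(z^1-z^2).
\end{equation}

\subsection{A vanishing diagonal entry}

\begin{lemma}\label{l.zero}
For every $a\ge0$, there are $0<\gamma_1<\gamma_2$ such that $g(x,y)=xy+\frac a2y^2-\gamma_1x-\gamma_2y$ has a gap.
\end{lemma}

\begin{proof}
\emph{Step 1: a limit problem.} For small $c>0$, set $\omega=c\log(1/c)$ and
\[
E(u,y)=(1-\omega)(1-u)^2+h(y),\qquad E_*=\min\{E(u,y):u\in\R,\ y\ge0,\ uy\le c\}.
\]
We claim that $E_*\ge1-(1+o(1))\omega$ as $c\to0$. Let $(u,y)$ be a minimizer. We have $E_*\le E(0,1)<1$, and one of $u,y$ is at most $\sqrt c$. If $u\le\sqrt c$, then $h(y)=o(1)$, so $y\to1$ and $u\le2c$; this gives $E_*\ge1-\omega-4c$. If $y\le\sqrt c$, then $h(y)\to1$, so $u\to1$ and $y\le(1+o(1))c$; this gives $E_*\ge h(y)\ge1-(1+o(1))\omega$. The claim follows.

Now let $(u_1,y_1)=(0,1)$ and $(u_2,y_2)=(1,\frac32c)$. The average of $E$ over these two points is $1-(\frac54+o(1))\omega$. We fix $c<\frac12$ so small that this average is less than $E_*$. The second point violates the constraint $uy\le c$, but the pair satisfies it on average.

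\smallskip
\emph{Step 2: choice of parameters.} Let $\beta=\sqrt{2(1-\omega)}$. For large $M$, set
\[
\gamma_1=c\beta/M,\qquad\gamma_2=M^2,\qquad w=(M^2+M\beta,\,1),\qquad\delta=c/2,
\]
and write $x=M^2+M\beta u$. As $M\to\infty$, locally uniformly in $(u,y)$,
\[
\cE(x,y)\to E(u,y),\qquad g(x,y)/(M\beta)\to uy-c.
\]
The point $(w_1,0)$ is feasible, so $\cE_*\le1$. On $\{\cE\le1\}$, the variables $u$ and $y$ are bounded uniformly in $M$. Hence $\liminf_M\cE_*\ge E_*$, and $n^i=(M^2+M\beta u_i,y_i)$ satisfy \eqref{e.gap1} for large $M$.

\smallskip
\emph{Step 3: the vertices.} Let $z^i=(x_i',y_i')$ be vertices of $[0,n^i]$, not both zero. We use \eqref{e.Gamma}. If $x_1'$ and $x_2'$ are both nonzero, then
\[
\frac{\Gamma}{M\beta}\to\frac{u_1y_1'+u_2y_2'}2-c-\frac\delta4(u_1-u_2)(y_1'-y_2')\le-\frac c4+\frac\delta4<0.
\]
If $x_i'\ne0=x_j'$, where $\{i,j\}=\{1,2\}$, then
\[
\Gamma=-M^2\Big(\frac\delta4y_i'+\Big(\frac12-\frac\delta4\Big)y_j'\Big)+O(M).
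\]
This is negative for large $M$ unless $y_1'=y_2'=0$, in which case $\Gamma=-\gamma_1x_i'/2<0$. If $x_1'=x_2'=0$, then $\Gamma=-\frac12M^2(y_1'+y_2')+O(1)$. So \eqref{e.gap2} holds for large $M$.
\end{proof}

\subsection{Positive diagonal entries}

\begin{lemma}\label{l.pos}
The conclusion of Proposition~\ref{p.quad} holds if all diagonal entries of $A$ are positive.
\end{lemma}

\begin{proof}
\emph{Step 1: two coexisting minimizers.} The function $\Psi(y)=\sum_sh(y_s)+\frac12y\cdot Ay$ is continuous and superlinear on $\R_+^\sS$. Its Hessian $\mathrm{diag}(1/y_s)+A$ has a negative eigenvalue when all the $y_s$ are large. Hence $\Psi$ exceeds its convex envelope at some interior point. Let $e$ be a subgradient of the envelope there. That point is a convex combination of minimizers of $\Psi(y)-e\cdot y$, but is not one itself. There are thus two distinct minimizers $y^1,y^2$, and we denote the minimum by $\Psi_*$. Both have positive coordinates, because $h'(0^+)=-\infty$.

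We have $A(y^1-y^2)\ne0$, since otherwise $\Psi$ would be strictly convex on the segment from $y^1$ to $y^2$. Exchanging $y^1$ and $y^2$ if needed, we find a species $o$ such that
\[
\theta:=-\frac{(A(y^1-y^2))_o}{2A_{oo}}>0.
\]

\smallskip
\emph{Step 2: choice of parameters.} Let $\cI\subseteq\sS$ be maximal among the sets that contain $o$ and satisfy $A_{jj'}=0$ for all distinct $j,j'\in\cI$. For every $s\in\sS$, we can then choose $j(s)\in\cI$ with $A_{j(s)s}>0$. We use one atom for each $j\in\cI$, with variable $x_j$, and one further atom for each $s\in\sS$, with variable $y_s$. For large $M$, we write $X_j=x_j-M$ and set
\[
g(x,y)=\sum_{j\in\cI}\Big(\frac{A_{jj}}2x_jX_j+X_j(Ay)_j\Big)+\theta(Ay)_o+\frac12y\cdot Ay.
\]
This has the form \eqref{e.quad}. We give the weight $M\exp(A_{jj}M/2)$ to $x_j$, and the weight $\exp(e_s+\theta A_{os})$ to $y_s$. Up to an additive constant, which plays no role in \eqref{e.gap1} and which we drop,
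\begin{equation}\label{e.cost}
\cE(x,y)=\sum_{j\in\cI}\Big(Mh\Big(1+\frac{X_j}M\Big)-\frac{A_{jj}M}2X_j\Big)+\sum_sh(y_s)-e\cdot y-\theta(Ay)_o.
\end{equation}

\smallskip
\emph{Step 3: feasible points.} We show that $\liminf_M\cE_*\ge\Psi_*$. Let $(x,y)$ be feasible with $\cE(x,y)\le\Psi_*$. Evaluating $g$ at the vertex where only $x_j$ is kept gives $X_j\le0$. Every term in the first sum of \eqref{e.cost} is then nonnegative, so $y=O(1)$ and $X_j=O(1/M)$. The inequality $g(x,y)\le0$ now reads
\[
-\sum_{j\in\cI}\frac{A_{jj}M}2X_j\ge\theta(Ay)_o+\frac12y\cdot Ay-o(1).
\]
Inserting this in \eqref{e.cost} gives $\cE(x,y)\ge\Psi(y)-e\cdot y-o(1)\ge\Psi_*-o(1)$.

\smallskip
\emph{Step 4: a cheaper pair.} Let $\eta=A_{oo}\theta^2/(4|\cI|)$, and define
\[
G_s=\theta A_{os}y_s^1+\frac14\sum_{i=1}^2y_s^i(Ay^i)_s,\qquad
\rho_j=\eta+\frac{A_{oo}\theta^2}2\one_{j=o}+\sum_{s:j(s)=j}G_s.
\]
Let $n^i=(M\one+X^i,y^i)$, where
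\[
X_j^1=\theta\one_{j=o}-\frac{2\rho_j}{A_{jj}M},\qquad X_j^2=-\theta\one_{j=o}-\frac{2\rho_j}{A_{jj}M}.
\]
By \eqref{e.cost}, as $M\to\infty$,
\[
\frac{\cE(n^1)+\cE(n^2)}2\to\Psi_*+|\cI|\eta+\frac{A_{oo}\theta^2}2+\frac\theta2\big(A(y^1-y^2)\big)_o=\Psi_*-\frac{A_{oo}\theta^2}4.
\]
Together with Step 3, this gives \eqref{e.gap1} for large $M$.

\smallskip
\emph{Step 5: the vertices.} Let $z^i=(\tilde x^i,\tilde y^i)$ be vertices of $[0,n^i]$, not both zero, and let $J_i$ be the support of $\tilde x^i$. If $J_1\ne J_2$, then $g(z^i)=O(M)$, while
\[
Q(z^1-z^2)=\frac{M^2}2\sum_{j\in J_1\triangle J_2}A_{jj}+O(M).
\]
So $\Gamma<0$ for any fixed $\delta>0$ and large $M$.

Suppose now that $J_1=J_2=J$. Then $Q(z^1-z^2)$ is bounded uniformly in $M$, and for $j\in J$,
\begin{equation}\label{e.slack}
\frac12\sum_{i=1}^2\frac{A_{jj}}2(M+X_j^i)X_j^i=-\eta-\sum_{s:j(s)=j}G_s+o(1).
\end{equation}
Each $j\in\cI\setminus J$ contributes $-M(A\tilde y^i)_j$ to $g(z^i)$. If one of these terms is nonzero, then $\Gamma\to-\infty$. Assume that they all vanish. Then $j(s)\in J$ for every $s$ in the support of $\tilde y^1$ or $\tilde y^2$; in particular $J\ne\emptyset$. Also $(A\tilde y^i)_o=0$ if $o\notin J$. Whether or not $o\in J$, the terms of $\frac12(g(z^1)+g(z^2))$ that involve $\tilde y^1,\tilde y^2$ therefore add up to
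\[
\theta(A\tilde y^1)_o+\frac14\sum_{i=1}^2\tilde y^i\cdot A\tilde y^i+o(1)\le\sum_{s:j(s)\in J}G_s+o(1).
\]
With \eqref{e.slack} and \eqref{e.Gamma}, this gives $\Gamma\le-\eta+C\delta+o(1)$, where $C$ does not depend on $M$ or $\delta$. Fixing first a small $\delta>0$ and then a large $M$, we obtain \eqref{e.gap2}.
\end{proof}

\section{Hierarchical models}\label{s.hier}

This section proves Theorem~\ref{t.hier}. By Remark~\ref{r.scale}, we may assume that $\Lambda=1$. We use the following restatement of \cite[Theorem 1.2]{BCHIM}.

\begin{theorem}[\cite{BCHIM}]\label{t.BCHIM}
For every probability measure $\mu$ on $[-1,1]$ and $T>0$, there is a family $\cV_T(\mu)$ of convex functions on $\R$, constant on $(-\infty,0]$ and of slope $1$ on $[T,\infty)$, such that the following holds. For every multi-species model with spins in $[-1,1]$, every $t\ge0$ and $q\in\cQ_\infty^\sS$, and all positive $T_s\ge|q_s|_{L^\infty}+t\partial_s\xi(\lambda)$,
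\[
\lim_{N\to\infty}\bF_N(t,q)=\inf_{\vt_s\in\cV_{T_s}(\mu_s)}\int_0^1\max_{z\in[0,1]^\sS}\Big\{q(r)\cdot\lambda z+t\xi(\lambda z)-\sum_s\lambda_s\vt_s^*(z_s)\Big\}\dd r,
\]
where $\lambda z=(\lambda_sz_s)_s$.
\end{theorem}

On $[0,T]$, the elements of $\cV_T(\mu)$ are the functions $x\mapsto\int_0^x\E M(v)^2\dd v$ plus a constant. Here $M$ is a Brownian martingale with values in $[-1,1]$ and finite cost, and the constant is that cost; see \cite[(1.11)--(1.12)]{BCHIM}. We will not need this description.

Fix $T_0>0$, and let $\cV$ be the set of functions $x\mapsto\sum_s\lambda_s\vt_s(x_s)$ with $\vt_s\in\cV_{T_s}(\mu_s)$ for some $T_s\ge T_0$. These are potentials, with $\sY=[0,1]^\sS$, $\Pi z=\lambda z$ and $G(z)=-\sum_s\lambda_s\vt_s^*(z_s)$. We have
\begin{equation}\label{e.init}
\psi(q)=\inf_{\vt\in\cV}\vt[q]\qquad(q\in\cQ_2^\sS).
\end{equation}
Indeed, the Lipschitz bound on $\psi_{\mu_s}$ and Theorem~\ref{t.BCHIM} at $t=0$ give
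\[
\psi(q)\le\psi\big((q_s\wedge T_s)_s\big)+\sum_s\lambda_s\int_0^1(q_s-T_s)_+\le\vt[q].
\]
Equality in \eqref{e.init} follows for bounded $q$ by taking the $T_s$ large, and for all $q$ by continuity.

\subsection{A formula for the viscosity solution}
We give the elements of $\cV$ age $0$, and generate further potentials by two operations. The first takes the midpoint of two potentials of equal age, and keeps the age. The second applies $S_\delta$ for some $\delta>0$, and adds $\delta$ to the age. Let $\cC_t$ be the set of potentials that can be obtained with age $t$ in finitely many operations.

\begin{proposition}\label{p.formula}
For all $t\ge0$ and $q\in\cQ_2^\sS$, we have $f(t,q)=\inf_{\vt\in\cC_t}\vt[q]$.
\end{proposition}

\begin{proof}
Denote the infimum by $u(t,q)$. By \eqref{e.init}, Proposition~\ref{p.super} and induction on the number of operations, $u\ge f$ and $u(0,\cdot)=\psi$. The function $u$ is Lipschitz in $q$, and $u(t+\delta,q)\le u(t,q)+\delta\max_\sZ\xi$. It is nondecreasing in $t$, as one sees by shrinking all durations in the construction of a potential by a common factor. So $u$ is Lipschitz.

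Fix $c>0$. We show that $u_c(t,q)=u(t,q+c\iota)$ is a subsolution. Suppose that $u_c-\phi$ has a local maximum at $(t,q)$ with $t>0$, and write $p=\partial_q\phi(t,q)$ and $\hat q=q+c\iota$. Let $L$ be the Lipschitz constant of $\sH$, and let $\mathcal B=\{\kappa\in\cQ_2^\sS:|\kappa|_{L^2}\le L\}$. For every $p'\in L^2$,
\begin{equation}\label{e.moreau}
\sH(p')\le\sH(p)+\sup_{\kappa\in\mathcal B}\langle p'-p,\kappa\rangle.
\end{equation}
To see this, let $\kappa_0$ be the projection of $p'-p$ on the closed convex cone $\cQ_2^\sS$. Then $\sH(p')\le\sH(p+\kappa_0)\le\sH(p)+L|\kappa_0|_{L^2}$ by \eqref{e.H2}, and $\langle p'-p,\kappa_0\rangle=|\kappa_0|_{L^2}^2$.

Let $0<\delta<t$ and $\vt\in\cC_{t-\delta}$, and write $p_\vt=\nabla^+\vt\circ\hat q$. Since $S_\delta\vt\in\cC_t$, Lemma~\ref{l.short} and \eqref{e.moreau} give
\[
u_c(t,q)-\delta\sH(p)-C\delta^2/c\le\sup_{\kappa\in\mathcal B}\big\{\vt[\hat q]+\delta\langle p_\vt-p,\kappa\rangle\big\}.
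\]
The set of pairs $(\vt[\hat q],p_\vt)\in\R\times L^2$ is stable under midpoints, so its closure is convex. The set $\mathcal B$ is convex and weakly compact. By the minimax theorem \cite{Sion}, we may take the infimum over $\vt$ and move it inside the supremum. Convexity of $\vt$ gives $\vt[\hat q]+\delta\langle p_\vt,\kappa\rangle\le\vt[\hat q+\delta\kappa]$. Hence, as $\delta\to0$,
\begin{align*}
u_c(t,q)-\delta\sH(p)-C\delta^2/c&\le\sup_{\kappa\in\mathcal B}\big\{u_c(t-\delta,q+\delta\kappa)-\delta\langle p,\kappa\rangle\big\}\\
&\le u_c(t,q)-\delta\,\partial_t\phi(t,q)+O(\delta^2).
\end{align*}
Thus $\partial_t\phi(t,q)\le\sH(p)$, as required. Since $u_c(0,\cdot)\le\psi+c$, Theorem~\ref{t.CX} yields $u\le u_c\le f+c$, and we let $c\to0$.
\end{proof}

\subsection{The limit of many levels}

\begin{proof}[Proof of Theorem~\ref{t.hier}]
All the functions involved are Lipschitz in $q$, uniformly in $N$ and $K$, so we may assume that $q$ is bounded. We take $T_0>\max_s(|q_s|_{L^\infty}+t\partial_s\xi(\lambda))$.

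\smallskip
\emph{Step 1: finitely many levels.} At the vector of proportions, the derivative of $\xi^{(K)}$ in the coordinate $(s,\beta)$ equals $\partial_s\xi(\lambda)$. Theorem~\ref{t.BCHIM} therefore applies to the hierarchical model with any $T_{s,\beta}\ge T_0$. It shows that $F^{(K)}(t,q)$ is the infimum of $\vt[q]$ over the functions
\begin{equation}\label{e.tree}
\vt(x)=\max_z\Big\{x\cdot\lambda\bar z_\emptyset+\frac tK\sum_{d=0}^{K-1}\sum_{B\in\{0,1\}^d}2^{-d}\xi(\lambda\bar z_B)-2^{-K}\sum_{s,\beta}\lambda_s\vt_{s,\beta}^*(z_{s,\beta})\Big\}.
\end{equation}
Here $z_{s,\beta}\in[0,1]$, the vector $\bar z_B$ is the average of $z_{\cdot,\beta}$ over $\beta\succ B$, and $\vt_{s,\beta}\in\bigcup_{T\ge T_0}\cV_T(\mu_s)$. For $\tau\ge0$, define
\[
\cD_{\tau,0}=\cV,\qquad\cD_{\tau,j+1}=\big\{S_\tau\big(\tfrac12(\vt+\vt')\big):\vt,\vt'\in\cD_{\tau,j}\big\}.
\]
By the second part of Lemma~\ref{l.pot} and induction along the tree, the functions \eqref{e.tree} are exactly the elements of $\cD_{t/K,K}$. This set contains $S_t\cV$ and is contained in $\cC_t$. Proposition~\ref{p.formula} and Theorem~\ref{t.BCHIM} thus give $f\le F^{(K)}\le F^{(1)}$ at $(t,q)$.

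\smallskip
\emph{Step 2: approximation.} Let $\vt\in\cC_{t'}$. We claim that whenever $\tau_K\to0$, $j_K\to\infty$ and $\tau_Kj_K\to t'$, the uniform distance from $\vt$ to $\cD_{\tau_K,j_K}$ tends to zero. We argue by induction on the construction of $\vt$.

If $\vt\in\cV$ and $t'=0$, we use $S_{\tau_Kj_K}\vt$. If $\vt$ is a midpoint, we approximate its two parents in $\cD_{\tau_K,j_K-1}$ and apply $S_{\tau_K}$ to the midpoint of the approximations. If $\vt=S_\delta\vt'$, we choose $j_K'\le j_K$ with $j_K'\to\infty$ and $\tau_Kj_K'\to t'-\delta$. We then approximate $\vt'$ in $\cD_{\tau_K,j_K'}$ and apply $S_{\tau_K(j_K-j_K')}$. In each case the error vanishes, because $S_\tau$ does not increase uniform distances and moves a potential by at most $\tau\max_\sZ\xi$.

Taking $t'=t$, $\tau_K=t/K$ and $j_K=K$, we obtain $\limsup_KF^{(K)}(t,q)\le\vt[q]$ for every $\vt\in\cC_t$. Proposition~\ref{p.formula} completes the proof.
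\end{proof}

\section{Proofs of the main results}\label{s.end}

To pass from quadratic functions to \eqref{e.g}, we need two elementary properties of gaps.

\begin{lemma}\label{l.stable}
Suppose that $g$ has a gap.
\begin{enumerate}
\item For all $c,\rho>0$, the function $c\,g(\rho\,\cdot)$ has a gap.
\item If $g_j\to g$ locally uniformly, then $g_j$ has a gap for large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, divide $w$, $n^1$ and $n^2$ by $\rho$. For the second, keep $w,\delta,n^1,n^2$. Condition \eqref{e.gap2} amounts to finitely many strict inequalities, so it persists. The minimizers defining $\cE_*$ for $g_j$ lie in the compact set $\{\cE\le\cE(0)\}$, and their limit points are feasible for $g$. Hence \eqref{e.gap1} persists as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.iff}]
Clearly (2) implies (3). To show that (3) implies (1), assume that $\xi$ is not convex on $\R_+^\sS$. Choose $b\in(0,\infty)^\sS$ at which $\nabla^2\xi$ is not positive semidefinite. If $\partial_s\xi(b)=0$, then $\xi$ does not depend on $x_s$, and we give the species $s$ no atoms. On the other species, set
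\[
A_{ss'}=\frac{\partial_s\partial_{s'}\xi(b)}{\partial_s\xi(b)\,\partial_{s'}\xi(b)}.
\]
This matrix satisfies the assumptions of Proposition~\ref{p.quad}, which provides $\cA$ and $\gamma$. For small $\rho>0$, choose amplitudes with
\[
a_k^2=\frac{1-\rho\gamma_k}{\partial_{s(k)}\xi(b)},
\]
positive for the first atom of a species and negative for the second, if there is one. Let $g_\rho$ be the function \eqref{e.g} with $\ell_s=1$. By Taylor's formula, $\rho^{-2}g_\rho(\rho\,\cdot)$ converges locally uniformly to \eqref{e.quad} as $\rho\to0$. By Lemma~\ref{l.stable}, $g_\rho$ has a gap for some $\rho>0$. Proposition~\ref{p.crit}, with the given proportions $\lambda$, then provides finitely supported laws and $t>0$ satisfying \eqref{e.fail}.

The implication from (1) to (2) is the known convex case \cite{MP,CX,CM}. It also follows from Section~\ref{s.hier}. Take $\Lambda=1$ and $q$ bounded, and view the original model as a model with species $\sS\times\{0,1\}^K$. Theorem~\ref{t.BCHIM} then expresses $F^{(1)}$ through \eqref{e.tree}, with the middle term replaced by $t\xi(\lambda\bar z_\emptyset)$. For convex $\xi$, Jensen's inequality gives $F^{(1)}\le F^{(K)}$. Hence $F^{(1)}=f$ by Theorem~\ref{t.hier}, and this extends to $q\in\cQ_2^\sS$ by continuity.
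\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.bip}]
For (1), run the preceding construction with $\xi(x)=x_1x_2$ and $\lambda=(\frac12,\frac12)$. The matrix $A$ has zero diagonal, so the gap comes from Lemma~\ref{l.zero}, which uses one atom per species. Each $\mu_s$ is thus supported on two positive numbers. By Remark~\ref{r.scale}, we can rescale them into $[0,1]$ at the price of changing $t$.

For (2), apply Lemma~\ref{l.zero} with $a=0$, and set $\ell_1=\gamma_1/\gamma_2\in(0,1)$ and $\ell_2=1$. By Lemma~\ref{l.stable}, the function $g_0(x,y)=xy-\ell_1x-y$ has a gap at some $(w_1,w_2)$. Consider the sparse model with $b=0$, $\lambda_1=\eps^{1-\ell_1}$ and $\lambda_2=1-\lambda_1$, and with four atoms $(s,\pm)$ of amplitudes $\pm1$ and weights $w_s/2$. Its function \eqref{e.g} is
\[
g(n)=g_0(n_{1,+}+n_{1,-},\,n_{2,+}+n_{2,-}).
\]
If $n$ is feasible for $g$, then the pair of sums is feasible for $g_0$, and by convexity of $h$ its cost is no larger. Conversely, splitting each coordinate of the two vectors in Definition~\ref{d.gap} evenly between the signs preserves their costs and \eqref{e.gap2}. So $g$ has a gap at these weights, and Proposition~\ref{p.crit} gives \eqref{e.fail}. The laws \eqref{e.mu} are symmetric on $\{0,\pm\eps^{-1/2}\}$, and Remark~\ref{r.scale} rescales them to $\{-1,0,1\}$.
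\end{proof}

\end{document}
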